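# Worst-case influence of outliers on projection-pursuit linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H30, 62G35, 62G20

*Keywords:* Projection-pursuit; Linear discriminant analysis; Influence function; Maximum bias; Breakdown point; Growing dimension

## Abstract

The partial influence functions of the projection-pursuit discriminant direction are unbounded, so they do not say how much harm outliers can do. This paper determines that harm for two elliptical groups with common scatter.

First, let $k$ of $n$ observations on $m$ variables be replaced arbitrarily, with $m+k=o(n)$. Assume finite variance and smooth, bounded-influence univariate estimators. Up to an error $o_P(\sqrt{(m+k)/n})$, the attainable estimates lie in a ball and cover its boundary. The centre is the linear approximation computed from the clean data. For Huber estimators the radius is explicit and of order $\sqrt{k/n}$, so one outlier changes the limit law.

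Second, at unimodal models, the maximum bias curve is found exactly, up to breakdown, for Huber estimators and for the median and MAD.

Third, at normal scale mixtures, every affine invariant projection index has maximum bias at least an absolute constant times $\sqrt\varepsilon$ under $\varepsilon$-contamination, the worst maximizer being counted in case of ties.

## 1. Introduction

Linear discriminant analysis separates two groups along one direction, and a few atypical observations can spoil the classical estimate of that direction. There are two main remedies. The plug-in approach inserts robust multivariate estimates in Fisher's formula [6,11]. The projection-pursuit (PP) approach [4,14] keeps Fisher's optimization problem and summarizes the projected groups by robust univariate estimators.

The theory of the second approach is due to Pires and Branco [19]. Their Theorem 1 gives the partial influence functions. Their Theorem 2 deduces asymptotic normality in fixed dimension, assuming that the remainder of a von Mises expansion is negligible. Three matters are left open there:

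- The influence functions are unbounded, and the authors ask whether this is inherent in PP estimation of directions.
- The median and the median absolute deviation (MAD) are excluded.
- The breakdown point is not determined, although a definition had been proposed in [22].

Related limit theory covers PP principal components [7,8] and unsupervised estimation of the discriminant direction [20]. It concerns influence functions or samples without outliers. For the multivariate location and scatter estimates used by plug-in rules, optimal rates under contamination were obtained in [3]. The displacement caused by altering part of a given sample is studied for Gaussian means in [15].

The closest precedents for the present work are in regression. Exact bias curves appear in [2,18], and in [24] for orthogonal regression, which is itself a PP problem. Bias of order $\sqrt\varepsilon$ is a known feature of regression S-estimators [12,23]. The device of placing remote outliers on the fitted hyperplane is taken from that literature. We have not found corresponding results for the discriminant direction.

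Three results are proved here, for two elliptical groups with common scatter.

Theorem 1 turns the von Mises expansion of [19] into a statement that is uniform over the outliers, and identifies its worst-case remainder. It needs finite variance and smooth, bounded-influence univariate estimators. It allows any dimension and any number of outliers that are $o(n)$. Without outliers, it yields asymptotic normality with no assumption on the von Mises remainder.

Theorem 2 gives the maximum bias, up to breakdown, when remote outliers are least favourable for the univariate estimators. At unimodal models this includes the median and MAD.

Theorem 3 answers the question of [19] for discriminant directions, in terms of maximum bias. At normal scale mixtures, no affine invariant index has maximum bias of smaller order than $\sqrt\varepsilon$, when the worst maximizer is counted.

Section 2 describes the estimators. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Appendix.

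## 2. Description of the method

### 2.1. The model and the projection-pursuit estimators

Group $i=1,2$ provides $n_i$ observations $X_{ij}=\mu_i+\Sigma^{1/2}Z_{ij}$ in $\mathbb R^m$, $m\ge2$. The $Z_{ij}$ are independent copies of a spherical vector $Z$, whose coordinates have distribution function $F_0$. Put $n=n_1+n_2$ and $w_i=n_i/n$. At the population level the $w_i$ are any positive weights with sum one. Let $\Delta>0$ be the Mahalanobis distance between the groups.

A *projection index* is a function $I(P_1,P_2)$ of two univariate distributions that is unchanged when the same increasing affine map is applied to both. Write $G^a$ for the law of $a^TX$ when $X\sim G$. The PP direction of a pair $(G_1,G_2)$ maximizes $I(G_1^a,G_2^a)$ over unit vectors $a$.

Let $T$ and $S$ be location and scale functionals, equivariant under all univariate affine maps, with $T(F_0)=0$ and $S(F_0)=1$. The estimator of [19] corresponds to

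$$
I(P_1,P_2)=\frac{T(P_1)-T(P_2)}{\{w_1S^2(P_1)+w_2S^2(P_2)\}^{1/2}}. \tag{1}
$$

This index is used everywhere except in Theorem 3.

The error of a direction $a$ is the angle $\theta(a)\in[0,\pi]$ between $\Sigma^{1/2}a$ and $\Sigma^{-1/2}(\mu_1-\mu_2)$. By affine invariance we work at the central model

$$\Sigma=I_m,\qquad \mu_1=-\mu_2=\Delta e_1/2,$$

where $\theta(a)$ is the angle between $a$ and $e_1$. For $z\in\mathbb R^m$ put $z^\perp=z-z_1e_1$.

### 2.2. The choice of univariate estimators

The following conditions will be invoked separately.

**(C1)** $F_0$ has a continuous positive density $f_0$, nonincreasing on $[0,\infty)$.

**(C2)** For $W=T$ and $W=S$ there is a Lipschitz function $\psi_W$ of bounded variation, with $\int\psi_W\,dF_0=0$, such that

$$R_W(P)=W(P)-W(F_0)-\int\psi_W\,dP$$

has the following property. Suppose $P_n=F_0+\nu_nD_n$ are distribution functions, $\nu_n\to0+$, and $D_n$ converges uniformly to a continuous function $D$ vanishing at $\pm\infty$. Then $R_W(P_n)/\nu_n^2$ has a finite limit that depends only on $D$.

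**(C3)** On the neighbourhood $\mathcal V_i$ of all distributions $(1-\varepsilon_i)F_0+\varepsilon_iH$, the scale $S$ is positive and the suprema $t_i$ of $T$ and $s_i$ of $S$ are finite. Moreover,

$$(T,S)\big((1-\varepsilon_i)F_0+\varepsilon_iH_l\big)\to(t_i,s_i)$$

whenever $H_l(x)\to0$ for every $x$.

Condition (C2) is a second-order Hadamard expansion. Taking $\nu_n=\|P_n-F_0\|_\infty^{1/2}$ shows that $W$ is continuous at $F_0$ in the uniform norm and that $\psi_W$ is its influence function. By equivariance, $\psi_T$ is odd and $\psi_S$ is even. Condition (C3) says that remote outliers are least favourable for both functionals.

The M-estimators considered in [19] solve

$$
\int\psi\Big(\frac{y-T}{S^*}\Big)dP(y)=0,\qquad \int\chi\Big(\frac{y-T^*}{S}\Big)dP(y)=0, \tag{2}
$$

where $\psi$ is odd, $\chi$ is even and $\int\chi\,dF_0=0$. The pair $(T^*,S^*)$ is either $(T,S)$ itself or the median and the normalized MAD. The Huber estimators $H(b,c)$ use the latter, with

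$$\psi(y)=\max\{-b,\min(y,b)\},\qquad \chi(y)=\min(y^2,c^2)-\beta .$$

**Proposition 1.** *Assume (C1).*

*(a) Let $\psi$ and $\chi$ be Lipschitz, with compactly supported derivatives of bounded variation. Suppose that $A_T=\int\psi'\,dF_0$ and $A_S=\int y\chi'(y)\,dF_0$ are nonzero. If the solution of (2) is continuous at $F_0$ in the uniform norm, then (C2) holds with $\psi_T=\psi/A_T$ and $\psi_S=\chi/A_S$.*

*(b) Condition (C3) holds for the median and MAD when $\varepsilon_i<1/2$. It holds for $H(b,c)$ when $\varepsilon_i<\min(\beta/c^2,1-\beta/c^2)$.*

The continuity required in (a) holds for $H(b,c)$ because its equations are monotone. For biweight S-estimators it is known when $f_0$ is strictly decreasing on $[0,\infty)$ [9,17].

## 3. Theoretical properties

### 3.1. Influence of outliers and asymptotic distributions

A *corrupted sample* is obtained by replacing $k_i$ observations of group $i$ by arbitrary points. Both the observations removed and their replacements may depend on the data. Put

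$$k=k_1+k_2,\qquad \tau_n=\sqrt{(m+k)/n}.$$

Let $I_n(a)$ be the index (1) of the corrupted sample projected on $a$. A *solution* is any unit vector $\hat a$ with $I_n(\hat a)\ge\sup I_n-n^{-2}$, so existence and uniqueness of a maximizer need not be assumed. Probabilities are outer probabilities where necessary.

Define

$$
g_1=\psi_T-w_1\Delta\psi_S,\qquad g_2=-\psi_T-w_2\Delta\psi_S,\qquad
N_n=\frac1\Delta\sum_{i=1}^2\frac1{n_i}\sum_{j=1}^{n_i}g_i'(Z_{ij1})Z_{ij}^\perp . \tag{3}
$$

The $g_i$ are the partial influence functions of the estimated Mahalanobis distance. The vector $N_n$ is the linear term of the von Mises expansion of the direction, computed from the clean data; see (34) and (31) in [19].

Let $\mathcal G_n$ be the set of functions of one real variable of the form

$$
\gamma(s)=\sum_{i=1}^2\frac1{n_i}\sum_{l=1}^{k_i}g_i(x_{il}+sy_{il}),\qquad x_{il},y_{il}\in\mathbb R,
$$

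and put

$$
r_n=\sup\big\{|s|:\ s\text{ maximizes }\gamma(s)-\tfrac12\Delta s^2\text{ for some }\gamma\in\mathcal G_n\big\}. \tag{4}
$$

This number depends neither on the data nor on the dimension.

**Theorem 1.** *Let $F_0$, $\Delta$, $T$ and $S$ be fixed. Suppose that $F_0$ has a density and finite variance, and that (C2) holds. Let $n\to\infty$, with $w_1,w_2$ converging to positive limits and $m+k=o(n)$.*

*(a) Uniformly over all corrupted samples and all their solutions,*

$$\|\hat a-e_1-N_n\|\le r_n+o_P(\tau_n).$$

*(b) For every unit vector $u\perp e_1$ there is a corrupted sample all of whose solutions satisfy*

$$\hat a=e_1+N_n+r_nu+o_P(\tau_n).$$

*The remainder is uniform in $u$.*

*(c) With $\ell_i=\min\{g_i(-\infty),g_i(\infty)\}$,*

$$
\frac2\Delta\sum_{i=1}^2\frac{k_i}{n_i}(\sup g_i-\ell_i)\ \le\ r_n^2\ \le\ \frac2\Delta\sum_{i=1}^2\frac{k_i}{n_i}(\sup g_i-\inf g_i). \tag{5}
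$$

*The two bounds coincide if $\psi_T$ is nondecreasing and $\psi_S$ is nondecreasing on $[0,\infty)$, as for $H(b,c)$.*

Let $\theta_n^*$ be the supremum of $\theta(\hat a)$ over all corrupted samples and solutions. Let $C$ be the limit of

$$
E\big[Z_2^2\psi_S'(Z_1)^2\big]+\frac{E\big[Z_2^2\psi_T'(Z_1)^2\big]}{w_1w_2\Delta^2},
$$

which is the variance constant of [19, Theorem 2].

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) If $m,k_1,k_2$ are fixed, then $\sqrt n(\theta_n^*-r_n)$ converges in law to $(C\chi^2_{m-1})^{1/2}$. If also $k=0$, then*

$$\sqrt n(\hat a-e_1)\xrightarrow{d}\mathcal N\big(0,C(I_m-e_1e_1^T)\big).$$

*(b) If $m+k\to\infty$, then*

$$\theta_n^*=\sqrt{Cm/n}+r_n+o_P(\tau_n).$$

*(c) If $k=0$, $m\to\infty$, and the solution is selected by a measurable rule that commutes with orthogonal maps, then $\sqrt n\,u_n^T\hat a\xrightarrow{d}\mathcal N(0,C)$ for any nonrandom unit vectors $u_n\perp e_1$.*

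**Remarks.** (1) Since $\sup g_i\ge0$ and $\ell_i\le-w_i\Delta\psi_S(\infty)$, the radius has exact order $\sqrt{k/n}$ whenever $\psi_S(\infty)>0$. This covers the Huber and biweight estimators. A single outlier then has an effect of the same order as the sampling error of a coordinate.

(2) With $F_0$ fixed, any spherical law satisfying the conditions is allowed when $m$ is fixed. Normal scale mixtures, such as the $t$ and contaminated normal laws, are available for every $m$.

(3) Finite variance and bounded influence are not assumed in [19]. They, and the univariate condition (C2), take the place here of the assumption on the multivariate remainder.

### 3.2. Maximum bias and breakdown point

Let $F_i$ be the law of $\mu_i+Z$, and consider all pairs

$$G_i=(1-\varepsilon_i)F_i+\varepsilon_iH_i,\qquad i=1,2.$$

The *maximum bias* $B$ is the supremum of $\limsup\theta(a_l)$ over these pairs and over all sequences of unit vectors $a_l$ along which $I(G_1^{a_l},G_2^{a_l})$ tends to its supremum. When the index is continuous in $a$, this is the largest error of a maximizer.

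We say that *breakdown* occurs if $B\ge\pi/2$. A direction at angle $\pi/2$ carries no information about the groups.

**Theorem 2.** *Assume (C3), and put*

$$
\lambda=\frac{\Delta-t_1-t_2}{(w_1s_1^2+w_2s_2^2)^{1/2}},
$$

$$
\Delta_0=\inf_{P_1\in\mathcal V_1,\,P_2\in\mathcal V_2}\Big[\lambda\{w_1S^2(P_1)+w_2S^2(P_2)\}^{1/2}-T(P_1)+T(P_2)\Big].
$$

*For every $m\ge2$, breakdown occurs if and only if $\Delta_0\le0$. Otherwise $B=\arccos(\Delta_0/\Delta)$.*

Only univariate quantities enter this formula. To evaluate it for the median and MAD, define $q(t,p)>0$ by $F_0(t+q)-F_0(t-q)=p$, and put

$$p_\varepsilon=\frac1{2(1-\varepsilon)},\qquad t_\varepsilon=F_0^{-1}(p_\varepsilon),\qquad q_0=F_0^{-1}(3/4).$$

**Corollary 2.** *Assume (C1), $w_1=w_2$ and $\varepsilon_1=\varepsilon_2=\varepsilon<1/2$. For the median and MAD, breakdown occurs if and only if*

$$
\Delta\le\Delta^*(\varepsilon):=2t_\varepsilon+2q(t_\varepsilon,p_\varepsilon)\max_{0\le t\le t_\varepsilon}\frac{t}{q(t,1-p_\varepsilon)}. \tag{6}
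$$

*Otherwise*

$$
\Delta\cos B=\min_{0\le t\le t_\varepsilon}\Big[(\Delta-2t_\varepsilon)\frac{q(t,1-p_\varepsilon)}{q(t_\varepsilon,p_\varepsilon)}-2t\Big]. \tag{7}
$$

*As $\varepsilon\to0$,*

$$B^2\sim\varepsilon\Big\{\frac4{\Delta f_0(0)}+\frac1{q_0f_0(q_0)}\Big\}.$$

*The breakdown point $\inf\{\varepsilon:\Delta^*(\varepsilon)\ge\Delta\}$ is asymptotic to $f_0(0)\Delta/2$ as $\Delta\to0$, and tends to $1/2$ as $\Delta\to\infty$.*

The last sentence confirms, for these estimators, the expectation in [19] that the breakdown point vanishes with $\Delta$.

### 3.3. Arbitrary projection indexes

One might hope to avoid the square root by choosing a better index. The next theorem excludes this, without assuming that the index is smooth or even continuous.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $Z=\sigma\xi$, where $\xi$ is standard normal in $\mathbb R^m$ and $\sigma>0$ is independent of $\xi$. Let $\varepsilon_1=\varepsilon_2=\varepsilon\in(0,1)$.*

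*Then there is a contaminated pair $(G_1,G_2)$ such that, for $v=(1,v_2,\dots,v_m)^T$, the projections $G_1^v$ and $G_2^v$ do not depend on $v_2$ in the range $|v_2|\le c_0\sqrt\varepsilon$. Consequently, for every projection index, every $m\ge2$ and every $\Delta>0$,*

$$B\ge\arctan(c_0\sqrt\varepsilon).$$

**Remarks.** (1) The same pair works for all indexes. If an index has a unique maximizer at this pair, its error is at least $\arctan(c_0\sqrt\varepsilon)$. Otherwise each maximizer with a smaller error is tied with one having at least that error.

(2) By Corollary 2, the order $\sqrt\varepsilon$ cannot be improved for fixed $\Delta$.

(3) It is classical that a cone of projections need not determine a distribution [1,10]. The point here is quantitative: contamination of size $\varepsilon$ makes all projections identical across an angle of order $\sqrt\varepsilon$.

## 4. Illustrations and comparison with other methods

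The figures below come from evaluating the formulas at the normal model with $w_1=w_2$.

For $H(1.5,2)$ and $\Delta=2$, one has $C\approx2.51$, as in Table 1 of [19], and (5) gives $r_n\approx3.14\sqrt{k/n}$. In fixed dimension, one outlier can therefore move the estimate by about two standard errors, in any chosen direction orthogonal to $e_1$, however large the sample is.

For the median and MAD with $\Delta=2$, formula (7) gives $B\approx18^\circ$ at $\varepsilon=0.01$. Formula (6) gives breakdown points $0.1$, $0.2$ and $0.3$ at $\Delta\approx0.64$, $1.79$ and $4.40$, respectively.

Under (C1) and equal priors, the best cut-off along a direction at angle $\theta\le\pi/2$ has error rate $F_0(-\frac12\Delta\cos\theta)$. For small $\theta$ its excess over the optimum is asymptotic to $\Delta f_0(\Delta/2)\theta^2/4$. In the setting of Theorem 3, the worst excess is thus at least of order $\varepsilon$ for every index. This happens although, for equal priors and costs, the partial influence functions of the error rate vanish [19, Remark 7].

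The square root is not forced by the estimation problem. For independent samples from a contaminated normal model, the depth estimators of [3] have errors $O_P(\sqrt{m/n}+\varepsilon)$ for the mean and, in operator norm, for the covariance. A plug-in direction inherits this rate when $\Delta$ is fixed and $\varepsilon$ and $m/n$ are small. Its contamination term is of smaller order than the maximum bias of any PP direction.

## 5. Concluding remarks

The clean-data behaviour of the PP direction is governed by the derivatives $g_i'$, as found in [19]. Its worst-case behaviour is governed by the ranges of the $g_i$ and appears on a square-root scale. At normal scale mixtures that scale is a consequence of maximizing an index, whichever index is used.

The results concern global maximizers, and not the output of approximate search algorithms. Theorem 1 does not cover the median and MAD, or dimensions proportional to $n$. The best constant in Theorem 3 is not determined.

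## Appendix. Proofs

The letter $K$ denotes absolute constants.

**Proof of Proposition 1.** (a) For $\varphi\in\{\psi,\chi\}$, $\zeta=(t,s)$ near $\zeta_0=(0,1)$, and bounded measurable $D$ with primitive $\bar D$, put

$$
\Lambda(\zeta,D)=-\int D(t+sx)\varphi'(x)\,dx=\frac1s\int\bar D(t+sx)\,d\varphi'(x).
$$

Then $\int\varphi((y-t)/s)\,dP=\varphi(\infty)+\Lambda(\zeta,P)$. The second expression shows that $\Lambda(\cdot,D)$ is Lipschitz near $\zeta_0$ with constant $O(\|D\|_\infty)$. It is continuously differentiable if $D$ is continuous, and twice so if $D=F_0$.

At $P_n=F_0+\nu_nD_n$, each equation in (2) reads

$$
\Lambda(\zeta_n,F_0)-\Lambda(\zeta_0,F_0)+\nu_n\Lambda(\zeta_n,D_n)=0, \tag{8}
$$

with $\zeta_n=(T,S^*)$ or $(T^*,S)$. By symmetry, $\nabla\Lambda(\zeta_0,F_0)$ equals $(-A_T,0)$ for $\psi$ and $(0,-A_S)$ for $\chi$.

The jumps of $P_n$ are $o(\nu_n)$, so the equations defining its median and MAD hold up to $o(\nu_n)$. Linearizing them shows that the errors of these two estimators, divided by $\nu_n$, have limits depending only on $D$. A first-order expansion of the two equations (8) then shows, for either choice of $(T^*,S^*)$, that $(\zeta_n-\zeta_0)/\nu_n$ has a limit $\dot\zeta$ depending only on $D$.

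Since $\nu_n\Lambda(\zeta_0,D_n)=\int\varphi\,dP_n$, a second-order expansion of (8) gives

$$
A_WR_W(P_n)/\nu_n^2\to\tfrac12\dot\zeta^T\nabla^2\Lambda(\zeta_0,F_0)\dot\zeta+\nabla\Lambda(\zeta_0,D)\dot\zeta .
$$

(b) These are the usual monotonicity arguments; compare [13]. Write $\varepsilon=\varepsilon_i$ and $P=(1-\varepsilon)F_0+\varepsilon H$. The median $T^*$ and the normalized MAD $S^*$ of $P$ satisfy

$$
|T^*|\le t_\varepsilon,\qquad q(T^*,1-p_\varepsilon)\le q_0S^*\le q(T^*,p_\varepsilon). \tag{9}
$$

By (C1), $q(t,p)$ is nondecreasing in $|t|$. The suprema of $T^*$ and $S^*$ are therefore $t_\varepsilon$ and $q(t_\varepsilon,p_\varepsilon)/q_0$, and both are approached as $H$ escapes to $+\infty$.

For $H(b,c)$ the location equation implies

$$
(1-\varepsilon)\int_0^b\{F_0(T+S^*x)+F_0(T-S^*x)-1\}\,dx\le\varepsilon b .
$$

The left side increases with $T$ and, for $T\ge0$, is nonincreasing in $S^*$. The scale equation implies

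$$
\beta\le(1-\varepsilon)E\min\{(Z_1-T^*)^2/S^2,\,c^2\}+\varepsilon c^2 .
$$

The right side decreases with $S$ and is nondecreasing in $|T^*|$.

Hence $T$ and $S$ are bounded by the roots obtained by imposing equality, with $T^*$ and $S^*$ at their suprema. The restriction on $\varepsilon$ makes these roots finite and $S$ positive. As $H$ escapes to $+\infty$, the monotone estimating functions converge pointwise to those defining the bounds, and so do their roots. □

The next two lemmas assume the conditions of Theorem 1. In the first, $\mathbb P_n$ is the empirical measure of the $Z_{ij}$ of one group, $\mathbb P$ is their law, and $P^a=\mathbb P_n^a$. Since $n_i$ is of order $n$, we write $n$ for the size of the group.

**Lemma 1.** *Let $\delta_n\to0$.*

*(a) Over unit vectors $a$,*

$$
\sup_a\|P^a-F_0\|_\infty=O_P(\sqrt{m/n}),\qquad
\sup_{\|a-e_1\|\le\delta_n}\|P^a-P^{e_1}\|_\infty=o_P(\sqrt{m/n}).
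$$

*(b) Let $\phi(x,y)$ be measurable and $L$-Lipschitz in $y$, with $\phi(x,0)=0$. Suppose that $\phi(x,y)=o(y)$ as $y\to0$ for $F_0$-almost every $x$. Then*

$$
\sup_{\|d\|\le\delta_n}\frac{|(\mathbb P_n-\mathbb P)\phi(z_1,d^Tz)|}{\|d\|^2+m/n}=o_P(1).
$$

**Proof.** (a) Half-spaces form a VC class of dimension $m+1$. Their indicators, and differences of two indicators, therefore have $\eta$-covering numbers at most $(K/\eta)^{Km}$ in $L^2$ of every probability measure [21, Theorem 2.6.4]. For such a class, with second moments at most $v^2\le1$, Corollary 5.1 of [5] gives

$$
E\sup_f|(\mathbb P_n-\mathbb P)f|\le K\Big\{v\sqrt{\frac mn\log\frac Kv}+\frac mn\log\frac Kv\Big\}.
$$

The choice $v=1$ proves the first claim.

The functions $1\{a^Tz\le t\}-1\{z_1\le t\}$ have mean zero. For $\|a-e_1\|\le\delta_n$ their second moments are at most

$$\sup_tP(|Z_1-t|\le\delta_n^{1/2})+P(|Z_1|>\delta_n^{-1/2})\to0.$$

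Any fixed $v>0$ is thus eventually admissible, which proves the second claim.

(b) We may assume $\delta_n\ge\sqrt{m/n}$. Put $f_d(z)=\phi(z_1,d^Tz)$. It suffices to show that

$$
E\sup_{\|d\|\le r}|(\mathbb P_n-\mathbb P)f_d|=o\big(r\sqrt{m/n}\big)\quad\text{uniformly in }0<r\le2\delta_n. \tag{10}
$$

Indeed, the claim then follows by summing over the shells with outer radii $r=2^j\sqrt{m/n}$, $j\ge0$.

Let $A=\{z:\|z\|\le M\sqrt m\}$. Symmetrization and the contraction principle [16, Theorem 4.12] bound the contribution of $f_d1_{A^c}$ by

$$
4Lr\{E\|Z\|^21_{A^c}/n\}^{1/2}=4Lr\sqrt{m/n}\,\{EZ_1^21_{A^c}\}^{1/2}.
$$

Since $\mathbb P(A^c)\le EZ_1^2/M^2$ and the law of $Z_1$ is fixed, the last factor tends to zero as $M\to\infty$, uniformly in $m$.

Now put $\Xi(d)=(\mathbb P_n-\mathbb P)(f_d1_A)$. A coordinate of a uniform unit vector has sub-Gaussian norm at most $K/\sqrt m$. Hence $\Xi(d)-\Xi(d')$ has sub-Gaussian norm at most $KLM\|d-d'\|/\sqrt n$. Dudley's inequality [21, Corollary 2.2.8] gives, over the ball of radius $r$ and for $0<\eta<1$,

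$$
E\sup_{\|d-d'\|\le\eta r}|\Xi(d)-\Xi(d')|\le KLMr\sqrt{m/n}\int_0^\eta\sqrt{\log(K/s)}\,ds .
$$

It remains to treat an $\eta r$-net with at most $(3/\eta)^m$ points. The pair $(Z_1,d^TZ)$ has the law of $(Z_1,d_1Z_1+\|d^\perp\|Z_2)$, and the law of $(Z_1,Z_2)$ is determined by $F_0$. Dominated convergence therefore gives $\mathbb Pf_d^2=o(r^2)$, uniformly in $\|d\|\le r\le2\delta_n$.

Let $V=f_d1_A-\mathbb P(f_d1_A)$ and $t=J\sqrt{m/n}/r$, with $J$ fixed. As $V/r$ has bounded sub-Gaussian norm,

$$\log Ee^{\pm tV}\le\tfrac12t^2EV^2+O(t^3r^3)=o(m/n).$$

The exponential bound for a finite maximum now yields

$$
E\max_{\rm net}|\Xi(d)|\le\frac{m\log(6/\eta)+o(m)}{nt}=r\sqrt{m/n}\;\frac{\log(6/\eta)+o(1)}J .
$$

Let $n\to\infty$, $J\to\infty$, $\eta\to0$ and $M\to\infty$, in that order. This proves (10). □

Denote the inserted points by $Y_{il}$, and define for $v\in\mathbb R^m$

$$\Gamma(v)=\sum_{i=1}^2\frac1{n_i}\sum_{l=1}^{k_i}g_i\big(v^T(Y_{il}-\mu_i)\big).$$

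Note that $\Gamma=O(\tau_n^2)$ uniformly.

**Lemma 2.** *Uniformly over corrupted samples, $\sup_a|I_n(a)-\Delta a_1|=o_P(1)$. For any $\delta_n\to0$, uniformly also over unit vectors $a=e_1+d$ with $\|d\|\le\delta_n$,*

$$
I_n(a)-I_n(e_1)=-\tfrac12\Delta\|d\|^2+\Delta d^TN_n+\Gamma(a)-\Gamma(e_1)+o_P(\|d\|^2+\tau_n^2). \tag{11}
$$

**Proof.** Let $P_i^a$ and $Q_i^a$ be the projected empirical distributions of the clean and corrupted group $i$, both centred at $a^T\mu_i$. Then $\|Q_i^a-P_i^a\|_\infty\le k_i/n_i=O(\tau_n^2)$, and

$$
I_n(a)=\frac{\Delta a_1+T(Q_1^a)-T(Q_2^a)}{\{w_1S^2(Q_1^a)+w_2S^2(Q_2^a)\}^{1/2}}. \tag{12}
$$

Lemma 1(a) and continuity at $F_0$ give $T(Q_i^a)=o_P(1)$ and $S(Q_i^a)=1+o_P(1)$ uniformly. This proves the first assertion.

*The nonlinear part of $T$ and $S$.* Put $D_n=(P_i^{e_1}-F_0)/\tau_n$. The factor $1/(\sqrt{n_i}\tau_n)$ is bounded. By Donsker's theorem, with probability arbitrarily close to one, $D_n$ lies within $o(1)$ of a fixed compact set of continuous functions vanishing at $\pm\infty$.

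By Lemma 1(a), all the functions $(Q_i^a-F_0)/\tau_n$ with $\|d\|\le\delta_n$ are within $o_P(1)$ of $D_n$. Applying (C2) along subsequences that converge to a point of the compact set gives, uniformly,

$$R_W(Q_i^a)-R_W(Q_i^{e_1})=o_P(\tau_n^2).$$

*The clean observations.* Apply Lemma 1(b) to

$$\phi(x,y)=\psi_W(x+y)-\psi_W(x)-\psi_W'(x)y .$$

This is legitimate because $\psi_W$ is differentiable almost everywhere and $F_0$ has a density; we set $\psi_W'=0$ elsewhere. Since $a^TZ$ and $Z_1$ have the same law,

$$
\int\psi_W\,d(P_i^a-P_i^{e_1})=d^T(\mathbb P_n-\mathbb P)[\psi_W'(z_1)z]+o_P(\|d\|^2+\tau_n^2).
$$

The first coordinate of the empirical average is $o_P(1)$, and it is multiplied by $d_1=-\|d\|^2/2$. Also $\mathbb P[\psi_W'(z_1)z^\perp]=0$. The leading term may therefore be replaced by $d^T\mathbb P_n[\psi_W'(z_1)z^\perp]$. The vector in this expression has norm $O_P(\sqrt{m/n})$, by its second moment.

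*The removed observations.* For $\eta>0$ let $\phi_\eta(y)=\min\{(|y|-\eta)_+,1\}$. For a constant $L$ depending only on $\psi_W$,

$$|\psi_W(x+y)-\psi_W(x)|\le L\{\eta+\phi_\eta(y)\}.$$

The contribution of any $k_i$ removed points to the difference between $a$ and $e_1$ is thus at most

$$L\eta k_i/n_i+L\,\mathbb P_n\phi_\eta(d^Tz).$$

Finite variance gives $\mathbb P\phi_\eta(d^Tz)\le P(|Z_1|>\eta/\|d\|)=o(\|d\|^2)$, and Lemma 1(b) applies to $\phi_\eta$. As $\eta$ is arbitrary, the contribution is $o_P(\|d\|^2+\tau_n^2)$.

*Conclusion.* These three estimates give

$$
\begin{aligned}
W(Q_i^a)-W(Q_i^{e_1})={}&\frac1{n_i}\sum_j\psi_W'(Z_{ij1})\,d^TZ_{ij}^\perp\\
&+\frac1{n_i}\sum_l\big\{\psi_W(a^T(Y_{il}-\mu_i))-\psi_W(e_1^T(Y_{il}-\mu_i))\big\}+o_P(\|d\|^2+\tau_n^2).
\end{aligned}
$$

In particular this difference is $O_P(\|d\|^2+\tau_n^2)$.

The right side of (12) is a smooth function of $a_1$, the two locations and the two scales. At the limiting point $(1,0,0,1,1)$ its gradient is $(\Delta,1,-1,-w_1\Delta,-w_2\Delta)$. The mean value theorem and $a_1-1=-\|d\|^2/2$ give (11). □

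**Proof of Theorem 1.** We first prove (c). If $s$ maximizes $\gamma(s)-\Delta s^2/2$, then $\Delta s^2/2\le\gamma(s)-\gamma(0)$. This gives the upper bound.

For the lower bound, take $r>0$ with $r^2$ smaller than the left side of (5), and signs $\omega_i$ with $g_i(\omega_i\infty)=\ell_i$. Consider

$$\gamma(s)=\sum_i\frac{k_i}{n_i}\,g_i\big(x_i+\omega_iL(r-s)\big).$$

The $x_i$ can be chosen so that $\gamma(r)-\Delta r^2/2>\sum_ik_i\ell_i/n_i$. For any $r'<r$, the function $\gamma$ converges to $\sum_ik_i\ell_i/n_i$ uniformly on $s\le r'$ as $L\to\infty$. For large $L$ all maximizers therefore exceed $r'$, which proves the lower bound. Under the stated monotonicity, $\inf g_1=g_1(-\infty)$ and $\inf g_2=g_2(\infty)$. This completes (c), and shows that $r_n=O(\tau_n)$.

*Reduction to a quadratic problem.* By the first assertion of Lemma 2, there is $\delta_n\to0$ such that, with probability tending to one, all solutions lie within $\delta_n$ of $e_1$. We take $\delta_n/\tau_n\to\infty$. Since $\|N_n\|=O_P(\tau_n)$ and $\Gamma=O(\tau_n^2)$, (11) then gives $\|\hat a-e_1\|=O_P(\tau_n)$ uniformly.

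Write $a=(e_1+h)/\|e_1+h\|$ with $h\perp e_1$. For $\|h\|=O(\tau_n)$ we have $a=e_1+h+O(\tau_n^2)$. Also $\sup_x|g_i(\kappa x)-g_i(x)|\to0$ as $\kappa\to1$, because $\psi_T$ and $\psi_S$ are Lipschitz and have limits at $\pm\infty$. Hence $\Gamma(a)=\Gamma(e_1+h)+o(\tau_n^2)$.

On any ball of radius $O(\tau_n)$, (11) therefore says that $I_n(a)$ equals

$$\Phi_n(h)=\Gamma(e_1+h)-\tfrac12\Delta\|h-N_n\|^2,$$

up to a term not depending on $h$ and an error $o_P(\tau_n^2)$. The global maximum of $\Phi_n$ is attained within $O(\tau_n)$ of $N_n$. So there is a positive sequence $\eta_n=o(\tau_n^2)$ such that, with probability tending to one, every solution of every corrupted sample satisfies

$$
\Phi_n(\hat h)\ge\sup_h\Phi_n(h)-\eta_n. \tag{13}
$$

(a) Write $\hat h=N_n+ru$, where $r\ge0$ and $u\perp e_1$ is a unit vector. The function $\gamma(s)=\Gamma(e_1+N_n+su)$ belongs to $\mathcal G_n$, and (13) gives

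$$\gamma(r)-\gamma(s)\ge\tfrac12\Delta(r^2-s^2)-\eta_n\quad\text{for all }s.$$

Put $\rho=(2\eta_n/\Delta)^{1/2}$. Suppose $r>\rho$, and take $\kappa\in(0,1)$ with $(1-\kappa^2)r>\rho$. For $|s|\le\kappa r$,

$$
\big[\gamma(r)-\tfrac12\Delta\kappa^2r^2\big]-\big[\gamma(s)-\tfrac12\Delta\kappa^2s^2\big]\ge\tfrac12\Delta(1-\kappa^2)^2r^2-\eta_n>0 .
$$

Thus $\gamma(s/\kappa)-\Delta s^2/2$ has no maximizer in $[-\kappa^2r,\kappa^2r]$. Since $\gamma(\cdot/\kappa)\in\mathcal G_n$, we obtain $r_n\ge\kappa^2r$. Letting $(1-\kappa^2)r$ decrease to $\rho$ gives $r\le r_n+\rho$. This inequality is trivial when $r\le\rho$, so (a) follows.

(b) Put $\delta=\eta_n^{1/2}$. By (4) and reflection, some $\gamma\in\mathcal G_n$ is such that $\gamma(s)-\Delta s^2/2$ has a maximizer $s_0\ge r_n-\delta$. Using the coefficients of $\gamma$, replace any $k_i$ observations of group $i$ by

$$Y_{il}=\mu_i+\{x_{il}+y_{il}(\delta-u^TN_n)\}e_1+y_{il}u .$$

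With $s=\delta+u^T(h-N_n)$ we have $\Gamma(e_1+h)=\gamma(s)$, and hence

$$
\Phi_n(h)\le\big[\gamma(s)-\tfrac12\Delta s^2\big]+\Delta\delta s-\tfrac12\Delta\delta^2 .
$$

Equality holds when $h-N_n$ is a multiple of $u$. Comparing $\hat h$ in (13) with the point of this kind for which $s=s_0$ gives $\hat s\ge s_0-\eta_n/(\Delta\delta)$. Therefore

$$u^T(\hat h-N_n)\ge r_n-(2+1/\Delta)\delta .$$

Together with $\|\hat h-N_n\|\le r_n+\rho$ and $r_n=O(\tau_n)$, this yields $\|\hat h-N_n-r_nu\|^2=o(\tau_n^2)$. None of the bounds depends on $u$. □

**Proof of Corollary 1.** Theorem 1, with $u$ in the direction of $N_n$, gives

$$\theta_n^*=\|N_n\|+r_n+o_P(\tau_n).$$

The summands of $N_n$ are independent and centred. The product $\psi_T'\psi_S'$ is odd, so the covariance matrix of $\sqrt nN_n$ is $(C+o(1))(I_m-e_1e_1^T)$. The central limit theorem proves (a).

Suppose $m\to\infty$. Write $N_n=\sum\lambda_{ij}U_{ij}$, where

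$$\lambda_{ij}=g_i'(Z_{ij1})\|Z_{ij}^\perp\|/(\Delta n_i)$$

and the $U_{ij}$ are independent uniform unit vectors orthogonal to $e_1$, independent of the $\lambda_{ij}$. Given the latter, $\|N_n\|^2$ has mean $\sum\lambda_{ij}^2$ and variance at most $2(\sum\lambda_{ij}^2)^2/(m-1)$.

The variables $\|Z^\perp\|^2/(m-1)$ are uniformly integrable, being averages of variables with a fixed integrable law. The weak law of large numbers gives $n\sum\lambda_{ij}^2/(m-1)\to C$ in probability, and therefore $n\|N_n\|^2/m\to C$.

If instead $m$ is bounded and $k\to\infty$, both $\|N_n\|$ and $\sqrt{m/n}$ are negligible relative to $\tau_n$. Passing to subsequences proves (b).

In (c), the law of $\hat a^\perp$ is invariant under orthogonal maps fixing $e_1$, and $n\|\hat a^\perp\|^2/m\to C$ in probability. A coordinate of a uniform unit vector, multiplied by $\sqrt m$, is asymptotically standard normal. The claim follows. □

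**Proof of Theorem 2.** For every unit vector $a$, the projection of $G_i$, centred at $a^T\mu_i$, is some $P_i\in\mathcal V_i$. The index is then given by (12), with $P_i$ in place of $Q_i^a$. Taking $P_i=F_0$ in the definition of $\Delta_0$ shows that $\Delta_0\le\lambda\le\Delta$.

*Upper bound.* Suppose $\Delta_0>0$, so that $\lambda>0$. By reflection, $|T|\le t_i$ on $\mathcal V_i$. The index at $e_1$ is therefore at least $\lambda$.

Along a maximizing sequence the index is at least $\lambda-o(1)$. As the scales are bounded, the definition of $\Delta_0$ gives $\Delta\cos\theta(a_l)\ge\Delta_0-o(1)$. Hence $B\le\arccos(\Delta_0/\Delta)$.

*Lower bound.* Fix $0<\theta'<\theta<\pi/2$ with $\Delta\cos\theta>\Delta_0$. There are $P_i=(1-\varepsilon_i)F_0+\varepsilon_i\mathcal L(\xi_i)$, for some real random variables $\xi_i$, such that

$$
\Delta\cos\theta+T(P_1)-T(P_2)>\lambda\{w_1S^2(P_1)+w_2S^2(P_2)\}^{1/2}. \tag{14}
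$$

Put

$$a_0=e_1\cos\theta+e_2\sin\theta,\qquad v=-e_1\sin\theta+e_2\cos\theta .$$

Let $H_1$ be the law of $\mu_1+\xi_1a_0+Lv$, and $H_2$ that of $\mu_2+\xi_2a_0-Lv$. By (14), the index at $a_0$ exceeds $\lambda$, and it does not depend on $L$.

If $\theta(a)\le\theta'$, then $a^Tv\le-\sin(\theta-\theta')<0$. As $L\to\infty$, the projected contamination of group 1 escapes to $-\infty$ and that of group 2 to $+\infty$, uniformly in such $a$. By (C3) and reflection, the index converges uniformly to

$$\frac{\Delta a_1-t_1-t_2}{(w_1s_1^2+w_2s_2^2)^{1/2}}\le\lambda .$$

For large $L$, every maximizing sequence thus eventually has $\theta(a_l)>\theta'$. It follows that

$$B\ge\arccos\big(\max(\Delta_0,0)/\Delta\big). \qquad\square$$

**Proof of Corollary 2.** Here $\lambda=(\Delta-2t_\varepsilon)q_0/q(t_\varepsilon,p_\varepsilon)$. If $\lambda\le0$, breakdown occurs and (6) holds.

Let $\lambda>0$. For $|t|\le t_\varepsilon$, a point mass contamination at $t$ produces the median $t$ and attains the lower bound for $S^*$ in (9). Moreover,

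$$\{(x^2+y^2)/2\}^{1/2}\ge(x+y)/2,$$

with equality when $x=y\ge0$. The infimum defining $\Delta_0$ is therefore attained by point masses at $t$ and $-t$, for some $t\in[0,t_\varepsilon]$. This gives (7), and (6) is the condition that its right side be nonpositive.

The function $q$ is continuously differentiable, and $\partial q/\partial t=0$ at $t=0$. As $\varepsilon\to0$ we have $t_\varepsilon\sim\varepsilon/(2f_0(0))$ and, uniformly in $0\le t\le t_\varepsilon$,

$$
q(t,p_\varepsilon)=q_0+\frac{\varepsilon}{4f_0(q_0)}+o(\varepsilon),\qquad
q(t,1-p_\varepsilon)=q_0-\frac{\varepsilon}{4f_0(q_0)}+o(\varepsilon).
$$

Substitution in (7) and (6) gives the expansion of $B^2$ and $\Delta^*(\varepsilon)\sim2\varepsilon/f_0(0)$. Finally, $\Delta^*$ is positive and continuous on $(0,1/2)$, and tends to infinity at $1/2$. The assertions on the breakdown point follow. □

**Proof of Theorem 3.** We begin with the bivariate standard normal law. For $0<\delta\le1$ define

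$$
\Omega(p_1,p_2)=\exp\Big\{-\frac{(p_1+p_2)^2+\delta^2(p_1-p_2)^2}8\Big\}\big(1-e^{-\delta^2p_1p_2/2}\big)\,1\{p_1p_2>0\}.
$$

This function is continuous, integrable, real and even. Its inverse Fourier transform $\check\Omega$ is therefore real. We claim that

$$
|\check\Omega(y)|\le K\delta^2f_C(y),\qquad f_C(y)=\frac1{\pi^2(1+y_1^2)(1+y_2^2)}. \tag{15}
$$

On the closed quadrant $p_1,p_2\ge0$, the function $\Omega$ is smooth and vanishes on both axes. The identity

$$1-e^{-\delta^2p_1p_2/2}=\tfrac12\delta^2p_1p_2\int_0^1e^{-x\delta^2p_1p_2/2}\,dx$$

shows that its derivatives of order at most four are bounded there by $K\delta^2e^{-(p_1+p_2)^2/16}$.

For a smooth, rapidly decreasing $f$ on $[0,\infty)$ with $f(0)=0$, two integrations by parts give

$$
(1+y^2)\int_0^\infty f(p)e^{-ipy}\,dp=\int_0^\infty(f-f'')(p)e^{-ipy}\,dp-f'(0).
$$

Apply this first in $p_1$ and then in $p_2$. The second application is valid because $\Omega(p_1,0)=0$ for all $p_1$, so the resulting functions of $p_2$ still vanish at zero. Every term obtained is bounded by $K\delta^2$. The opposite quadrant is handled in the same way, and (15) follows.

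In particular $\check\Omega$ is integrable, its Fourier transform is $\Omega$, and $\int\check\Omega=\Omega(0,0)=0$. With $K$ as in (15), take $c_0=\min(1,K^{-1/2})$ and $\delta=c_0\sqrt\varepsilon$. Then

$$f_C-\frac{1-\varepsilon}{\varepsilon}\,\check\Omega$$

is a probability density. Let $(V_1,V_2)$ have this density, and let $H$ be the law of $(V_1+V_2,(V_1-V_2)/\delta)$.

Let $(Y_1,Y_2)$ have law $(1-\varepsilon)\mathcal N(0,I_2)+\varepsilon H$. For a frequency $(t,s)$ put $p_1=t+s/\delta$ and $p_2=t-s/\delta$. Then

$$\delta^2p_1p_2=\delta^2t^2-s^2,\qquad |p_1|+|p_2|=2\max(|t|,|s|/\delta).$$

The characteristic function of $(Y_1,Y_2)$ at $(t,s)$ is

$$
\begin{aligned}
&(1-\varepsilon)\big\{e^{-(t^2+s^2)/2}-\Omega(p_1,p_2)\big\}+\varepsilon e^{-|p_1|-|p_2|}\\
&\qquad=(1-\varepsilon)e^{-\{t^2+\max(s^2,\delta^2t^2)\}/2}+\varepsilon e^{-2\max(|t|,|s|/\delta)} .
\end{aligned}
$$

It does not depend on $s$ when $|s|\le\delta|t|$. Hence the law of $Y_1+v_2Y_2$ is the same for all $|v_2|\le\delta$.

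In the general case take $Y_3,\dots,Y_m$ standard normal, independent of each other and of $(Y_1,Y_2)$, and take $\sigma$ independent of $Y$. Let $G_i$ be the law of $\mu_i+\sigma Y$. It is an $\varepsilon$-contamination of $F_i$. Its projection on $v=(1,v_2,\dots,v_m)^T$ is the law of

$$\pm\tfrac12\Delta+\sigma\Big(Y_1+v_2Y_2+\sum_{j\ge3}v_jY_j\Big),$$

which does not depend on $v_2\in[-\delta,\delta]$.

Finally, take any index and any maximizing sequence for this pair. A term with $\theta(a)<\arctan\delta$ is a positive multiple of a vector $v$ as above, with $|v_2|<\delta$. Replace $v_2$ by $\delta$ and normalize. The index is unchanged, by scale invariance, and the new angle is at least $\arctan\delta$. We obtain a maximizing sequence all of whose terms have error at least $\arctan\delta$. □
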